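# Expected Improvement versus Global and Local Search for Optimization with Additive Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected improvement (EI) is often said to become trapped on multi-modal responses, and many algorithms separate a global search from a local search for this reason. We determine how much is lost without this separation. The response is drawn from an additive Gaussian process whose components have standard deviations $\sigma_1,\dots,\sigma_L$ and well-separated lengthscales, so that a budget of $T$ evaluations cannot exhaust any scale. In units of $\sqrt{2\log T}$, the best value attainable by any policy tends to $\sigma_1+\dots+\sigma_L$, and a simple global and local search attains it. Our main result is that EI, with the correct prior, exact inference and small noise, attains exactly $(\sigma_1^2+\dots+\sigma_L^2)^{1/2}$. This is also the value of uniform random search. With equal variances, EI with $T^q$ evaluations loses to global and local search with $T$ evaluations for every $1\le q<L$, provided the scales are separated for the larger budget. The result follows from a sharp bound for upper confidence rules with data-dependent weights. We also show that leaving each region too early forfeits the same gain.

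**Key words:** simulation optimization; Gaussian process; expected improvement; global and local search

## 1. Introduction

Bayesian optimization addresses the problem
$$\max_{x\in\mathbb X} f(x),\qquad \mathbb X=[0,1]^d,$$
when $f$ can be learned only from a limited number of noisy evaluations. A Gaussian process (GP) summarizes the data, and an acquisition function selects the next design point. The standard choice is EI (Jones et al. 1998).

Many responses consist of a slow trend and fast fluctuations. Composite GPs (Ba and Joseph 2012) and the additive global and local GP, or AGLGP (Meng and Ng 2015), were built for them. Meng et al. (2021) argued that on such responses EI spends too much of a finite budget near its current best point. Their CGLO algorithm first selects a region with the global component and then searches inside it. Trust-region methods also keep local search separate from global decisions (Eriksson et al. 2019, Diouane et al. 2021).

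The theorem of Meng et al. (2021) is almost sure convergence, a property that random search shares. In their navigation study an EI-based benchmark even lost to random search, although under a time limit that allowed random search many more evaluations. This leaves open whether EI still fails when computation is free and the model is correct, and how much a global and local search can gain.

Earlier theory does not settle this question. Convergence results for EI fix the problem and let the budget grow (Bull 2011, Wang et al. 2025). For budgets too small to find the optimum, Wüthrich et al. (2021) show that a symmetrized EI obtains roughly a fraction $\sqrt{\log T/\log N}$ of the expected maximum over $N$ points. Their tight example has independent values, where no policy does better. Known failures of EI concern specially constructed objectives (Yarotsky 2013), the allocation of replications among finitely many alternatives (Qin et al. 2017), or unequal evaluation costs (Astudillo et al. 2021). Here costs are equal, the prior may be stationary, and the objective is a typical draw from it.

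The contributions are as follows.

1. We find the exact first-order value of EI under additive priors with any fixed number of separated scales, in any fixed dimension. It equals the value of random search (Theorem 3).
2. We prove a sharp bound for policies that maximize the posterior mean plus a data-dependent multiple of the posterior standard deviation (Theorems 2 and 4).
3. We show that global and local search is first-order optimal, and we bound the value of any switching rule by its local effort (Theorem 1 and Proposition 1).

Theorem 1 serves as our benchmark, and its idea is known. The prior is a continuous relative of the generalized random energy model (Derrida 1985). On trees, Addario-Berry and Maillard (2018) showed that a level-by-level search collects the sum of the standard deviations and that efficient algorithms cannot do better. They also estimate coarse values by averaging fine ones. We further use the known view of improvement rules as upper confidence bound (UCB) rules with an adaptive weight; see Wang et al. (2016) for probability of improvement and Doumont et al. (2026) for EI. The new part is the analysis of trapping in Section 5.

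Section 2 gives an overview and Section 3 develops the model. Section 4 treats global and local search, Section 5 treats EI, and Section 6 concludes. All proofs are in the appendices.

## 2. Overview of the Results

Write $\beta=\sqrt{2\log T}$, the approximate maximum of $T$ independent standard normal variables. We begin with a heuristic example in which a trend and a local fluctuation each have variance one.

A search can spend half its budget finding a region with trend about $\beta$, and half finding a fluctuation of about $\beta$ inside it. It obtains $2\beta$. Random search draws values of variance two and obtains $\sqrt2\beta$.

Now suppose that EI has incumbent $y$. A point in a new region is $y/\sqrt2$ standard deviations short of an improvement. A new point in a region with known trend $a$ is $y-a$ standard deviations short. EI therefore stops opening regions once it finds $a\approx(1-1/\sqrt2)y$. Local search then gives $y\approx a+\beta$, and the two relations yield $y\approx\sqrt2\beta$. EI commits so early that its gain over random search cancels exactly.

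Table 1 shows that the cancellation holds for all variances and any number of scales. Here $\tau_0^2=\sum_j\sigma_j^2$.

**Table 1.** Limit of the best value found, divided by $\beta$, for vanishing noise

| Policy | Limit | When all $\sigma_j=1$ |
|---|---|---|
| Random search | $\tau_0$ | $\sqrt L$ |
| EI | $\tau_0$ | $\sqrt L$ |
| UCB with weight $z\beta$, for $z$ as in Theorem 4 | $z(\tau_0-\sigma_L)+\sigma_L$ | $z(\sqrt L-1)+1$ |
| Global and local search (optimal) | $\sum_j\sigma_j$ | $L$ |

The heuristic ignores three difficulties. Trends are learned only gradually, their estimates fluctuate, and a policy may drift across the domain without ever making an independent draw. The proofs handle these for the exact posterior.

## 3. Model Development

### 3.1. The Additive Model

Fix $d\ge1$, $L\ge2$ and $\sigma_1,\dots,\sigma_L>0$. Let
$$f=f_1+\dots+f_L,\qquad y_t=f(x_t)+\sigma_\epsilon(x_t)\epsilon_t .$$
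The $f_j$ are independent, centered, separable GPs with covariances $k_j$ and $k_j(x,x)=\sigma_j^2$. The $\epsilon_t$ are standard normal, independent of each other and of the $f_j$. Distances are in the maximum norm. The kernels, the noise and the policy may depend on $T$, and all limits are as $T\to\infty$.

**Assumption 1.** There are lengthscales $\ell_1,\dots,\ell_L$ and constants $C,\alpha,\gamma>0$, with the constants independent of $T$, such that the following hold.

(a) For all $j,x,x'$,
$$|k_j(x,x')|\le Ce^{-(|x-x'|/\ell_j)^\alpha},\qquad \sigma_j^2-k_j(x,x')\le C(|x-x'|/\ell_j)^\alpha .$$
For $j=L$, the second inequality is required only within each region of some partition of $\mathbb X$, where every cube of side $\ell_L$ meets at most $C$ regions.

(b) With $\ell_0=1$, we have $(\ell_{j-1}/\ell_j)^d\ge T^{1+\gamma}$ for $1\le j\le L$, and $\ell_L\ge T^{-C}$.

(c) The noise variance is known, and $T^{-C}\le\sigma_\epsilon^2(x)\le C$.

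Part (a) covers Gaussian and Matérn kernels. For $L=2$ it covers the AGLGP prior with an exact global GP and independent regional GPs of common variance and comparable lengthscales. Part (b) says that each scale offers more distinct locations than the budget can visit.

An evaluation may be a sample mean. Vanishing noise then costs only a slowly growing number of replications, which does not change $\beta$ to first order.

### 3.2. Notation and Basic Properties

A policy selects $x_t$ from the information $\mathcal F_{t-1}$, which consists of its own randomization and the first $t-1$ observations. We assume that acquisition maxima are attained and that ties are broken measurably. Performance is measured by
$$M_T=\max_{t\le T}f(x_t).$$
An upper bound on $M_T$ applies to every rule for reporting an evaluated point.

**Table 2.** Notation

| Symbol | Definition |
|---|---|
| $F_j$; $\tau_j^2$ | $f_1+\dots+f_j$, with $F_0=0$; $\sum_{i>j}\sigma_i^2$ |
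| $\kappa_j$ | $(\tau_{j-1}-\tau_j)/(\tau_{j-1}+\tau_j)$ |
| $E_t$, $\mathrm{Var}_t$ | mean and variance given $\mathcal F_t$ |
| $\mu_t(x)$; $s_t^2(x)$ | $E_tf(x)$; $\mathrm{Var}_tf(x)$ |
| $m_t^j(x)$; $v_t^j(x)$; $w_t^j(x)$ | $E_tF_j(x)$; $\mathrm{Var}_tF_j(x)$; $(v_t^j(x)+\tau_j^2)^{1/2}$ |
| $R$; $\rho$ | $\beta^{4/\alpha}$; $1/R$ |

A quantity is *negligible* if it is $O(T^{-q})$ for every $q$. We write $A\preceq B$ if $P(A>T^\varepsilon B)\to0$ for every $\varepsilon>0$. This notation absorbs factors $e^{O(\beta)}$. We often use that $\beta^{O(1)}\ell_j\le\rho\ell_{j-1}$ for large $T$.

For $0\le j\le L$, divide $\mathbb X$ into equal cubes with side in $[\rho\ell_j/2,\rho\ell_j]$, intersected with the regions when $j=L$. These are the *level-$j$ cells*. We identify each cell with a fixed point $\xi$ in it. Let $V_j$ be the set of level-$j$ cells that contain a design point by time $T$.

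A point is *$j$-fresh at time $t$* if it is more than $R\ell_j$ from each of $x_1,\dots,x_t$. It is then $i$-fresh for all $i\ge j$.

**Lemma 1.** Under Assumption 1, for any policy there is an event $\mathcal E$, whose complement has negligible probability, on which the following hold for all $t\le T$ and all $x$.

(a) $|y_t|$, $\sum_j|f_j(x)|$ and $\sum_j|E_tf_j(x)|$ are at most $2\beta^2$.

(b) Suppose that $|x-x'|\le\rho\ell_j$, with both points in the same region if $j=L$. Then each of $f_j$, $F_j$, $E_tf_j$ and $E_tF_j$ differs by at most 1 between $x$ and $x'$.

(c) If $0\le j<L$ and $x$ is $(j+1)$-fresh at time $t$, then $s_t(x)-w_t^j(x)$ is negligible, and so is $E_tf_i(x)$ for each $i>j$.

(d) For $0\le j<L$ there is a point $x'$ with $|\mu_t(x')-m_t^j(x)|\le2$ and $|s_t(x')-w_t^j(x)|\le1/\beta$.

Part (d) says that a promising region never runs out of new points. The next lemma says that a component cannot be exploited before it is sampled.

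**Lemma 2.** Under Assumption 1, let $1\le j\le L$. Let $\theta,\theta'\ge0$ and $B>0$ be deterministic, with $\theta,\theta'=O(\beta)$. For any policy,
$$\sum_{\xi\in V_j}e^{\theta'F_{j-1}(\xi)}\preceq B\quad\Longrightarrow\quad\sum_{\xi\in V_j}e^{\theta'F_{j-1}(\xi)+\theta f_j(\xi)}\preceq Be^{\theta^2\sigma_j^2/2}.$$

## 4. Global and Local Search

The following procedure keeps the main design choice of CGLO: regions are compared by their trend alone.

**Algorithm 1.**

- *Step 1 (Initialization).* Set $b=\lceil\beta\rceil$ and $n=\lfloor T/(Lb)\rfloor$. Choose any $c_0\in\mathbb X$.
- **Repeat Steps 2.1–2.3 for $j=1,\dots,L$.**
- *Step 2.1 (Candidates).* Choose $n$ candidates within $\rho\ell_{j-1}$ of $c_{j-1}$. They must be more than $R\ell_j$ from each other and from earlier design points.
- *Step 2.2 (Evaluation).* Choose $b$ points within $\rho\ell_j$ of each candidate. All $nb$ points must be more than $R\ell_{j+1}$ from each other and from earlier design points. If $j=L$, use the candidate itself $b$ times instead. Evaluate the points, and score each candidate by the mean of its $b$ observations.
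- *Step 2.3 (Selection).* Let $c_j$ be the candidate with the highest score.
- *Step 3 (Return).* Report $c_L$.

**Theorem 1.** Under Assumption 1:

(i) Every policy satisfies $\max_tf_j(x_t)\le(\sigma_j+o_P(1))\beta$ for each $j$. Hence $M_T\le(\sum_j\sigma_j+o_P(1))\beta$.

(ii) Algorithm 1 is well defined for large $T$, and $f(c_L)/\beta\to\sum_j\sigma_j$ in probability.

(iii) Uniform random search satisfies $M_T/\beta\to\tau_0$ in probability.

**Switching criterion.** One safeguard against trapping is to cap the effort spent in any one place, as in the effort-based criterion discussed by Meng et al. (2021). Such a cap has a cost.

**Proposition 1.** Under Assumption 1, suppose that no cube of side $\ell_1$ receives more than $T^a$ evaluations, where $a\ge0$ is fixed. Then
$$M_T\le\Big(\tau_0\sqrt{1+(L-1)a}+o_P(1)\Big)\beta .$$

Thus a cap of $T^{o(1)}$ gives no first-order gain over random search. With equal variances, every cap $T^a$ with $a<1$ rules out first-order optimality.

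## 5. Performance of Expected Improvement

### 5.1. A Bound for Upper Confidence Rules

Call step $t$ *$j$-hot* if $|E_{t-1}f_j(x_t)|>\beta^{1/4}$. Call it *$j$-cold* if it is not $i$-hot for any $i\ge j$.

Fix $z>0$ and put $\lambda=z\beta$. Step $t$ is *regular* if
$$x_t\in\arg\max_x\{\mu_{t-1}(x)+\lambda_ts_{t-1}(x)\}\tag{1}$$
with an $\mathcal F_{t-1}$-measurable weight $\lambda_t\in[0,\lambda]$, and if $\lambda_t\ge\beta^{1/2}$ whenever the step is $(L-1)$-cold.

**Assumption 2.** The number of steps that are not regular is $\preceq1$.

For example, UCB with $\lambda_t=z\sqrt{2\log t}$ satisfies this assumption.

For $1\le j<L$, call step $t$ a *$j$-probe* if $x_t$ is $(j+1)$-fresh at time $t-1$ and
$$v_{t-1}^j(x_t)\ge v_*:=\tfrac14\min_{1\le i\le L}(\tau_{i-1}-\tau_i)^2 .$$
A probe evaluates a new point whose level-$j$ trend is still uncertain.

The argument has three parts, all under Assumption 1. Lemma 3 shows that regular steps reach new territory only through probes. Lemma 4 limits the steps at which a coarser trend is uncertain too. Lemma 5 limits the remaining probes, because each of them may reveal a region that permanently outranks all similar probes.

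**Lemma 3.** With probability tending to one, for each $1\le j<L$, every design point is within $\beta^{O(1)}\ell_j$ of a point evaluated at a $j$-probe or at an irregular step.

**Lemma 4.** For $0\le j<L$ and fixed $\delta>0$, each level-$j$ cell receives $O(\log T)$ steps with $s_{t-1}(x_t)\ge\tau_j+\delta$.

**Lemma 5.** For $1\le j<L$ and fixed $\delta\in(0,1)$, the expected number of regular $j$-probes with $s_{t-1}(x_t)<\tau_{j-1}+\delta$ is at most $T^{z^2\kappa_j+C'\delta+o(1)}$. The constant $C'$ does not depend on $\delta$.

**Theorem 2.** Under Assumptions 1 and 2,
$$M_T\le\big(z(\tau_0-\sigma_L)+\sigma_L+o_P(1)\big)\beta .\tag{2}$$
Moreover, $|V_j|\preceq T^{z^2\max_{i\le j}\kappa_i}$ for $1\le j<L$.

### 5.2. The Value of EI

EI starts from an initial design of $n_0$ points, with $1\le n_0=T^{o(1)}$. It then selects $x_{t+1}$ to maximize
$$\mathrm{EI}_t(x)=E_t(f(x)-y_t^*)_+,$$
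where $y_t^*$ is the incumbent.

EI turns out to satisfy (1) with a weight of at most about $y_t^*/\tau_0$. To reach a weight $z\beta$ with $z>1$, it therefore needs an incumbent of about $z\tau_0\beta$. But the bound (2) lies strictly below that level. This leads to the main result.

**Theorem 3.** Let Assumption 1 hold.

(i) Suppose that $y_t^*=\max_{i\le t}y_i$ and $\sup_x\sigma_\epsilon^2(x)\to0$. Then
$$\frac{M_T}{\sqrt{2\log T}}\longrightarrow\sqrt{\sigma_1^2+\dots+\sigma_L^2}\quad\text{in probability.}$$

(ii) Suppose that $L=2$ and $y_t^*=\max_{i\le t}\mu_t(x_i)$. Let the initial design consist of $\lceil e^{\beta^{3/2}}\rceil=T^{o(1)}$ fixed points that are more than $R\ell_1$ apart. Then $M_T\le(\tau_0+o_P(1))\beta$, even if the noise does not vanish.

In both cases $|V_1|\preceq T^{\kappa_1}$.

The last statement measures the trapping. For two components of equal variance, $\kappa_1=3-2\sqrt2<0.18$. All $T$ evaluations then fall in fewer than $T^{0.18}$ cells of the global scale, with probability tending to one.

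**Corollary 1.** Let $\sigma_1=\dots=\sigma_L$ and $q\ge1$. Suppose that Assumption 1 holds for the budget $N=\lceil T^q\rceil$ and that the noise vanishes. Run EI as in Theorem 3(i) with budget $N$, and run Algorithm 1 with budget $T$. Then
$$\frac{E\,M_N^{\mathrm{EI}}}{E\,f(c_L)}\longrightarrow\sqrt{q/L}.$$

An example is $d=1$, Gaussian kernels with $\ell_j=T^{-2qj}$, and noise variance $1/T$. Since $L$ is arbitrary, EI has no constant approximation ratio over stationary one-dimensional priors, even with any fixed polynomial increase in its budget.

Finally, the bound (2) is attained.

**Theorem 4.** Let Assumption 1 hold with $\sup_x\sigma_\epsilon^2(x)\to0$, and let $1\le z<\min_{j<L}\kappa_j^{-1/2}$. The rule (1) with $\lambda_t\equiv z\beta$ satisfies $M_T/\beta\to z(\tau_0-\sigma_L)+\sigma_L$ in probability.

So the familiar weight $\sqrt{2\log T}$ also gives exactly the value of random search. For $L=2$, the limit approaches the optimum $\sigma_1+\sigma_2$ as $z$ increases to $(\tau_0+\sigma_2)/\sigma_1$.

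## 6. Conclusion

When a response has separated scales and the budget cannot exhaust them, giving EI the correct additive model brings no first-order gain over random search. Selecting regions by their trend recovers the whole attainable gain, provided that the local search is long enough. This gives a reason for the architecture of CGLO that does not depend on computational cost.

The results have limits. They are first-order asymptotics with known hyperparameters, and we do not claim numerical accuracy at small budgets. Algorithm 1 is an idealization, and we do not analyze the inducing points, modified EI criteria or allocation rule of CGLO itself.

Three questions remain. The first is the value of EI when the budget can exhaust a scale. The second is whether Theorem 3(ii) holds for $L>2$. The third is whether the knowledge gradient, which is not of the form (1), avoids the trap.

## Appendix A. Gaussian Facts and Proof of Lemma 1

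Throughout the appendices, $T$ is sufficiently large. We use three standard results for centered Gaussian processes (Adler and Taylor 2007).

- *Dudley's bound:* the expected oscillation is at most a constant times $\int_0^\infty\sqrt{\log N(u)}\,du$, where $N(u)$ is the covering number in the canonical metric.
- *The Borell–TIS inequality:* the supremum exceeds its mean by $u$ with probability at most $e^{-u^2/(2v)}$, where $v$ is the largest variance.
- *Slepian's inequality:* at fixed variances, raising the correlations makes the maximum stochastically smaller.

Slepian's inequality, applied with an equicorrelated vector, and a union bound give the first of three further facts.

**(G1)** The maximum of $n\to\infty$ jointly Gaussian standard normal variables, whose correlations are uniformly $o(1)$, is $(1+o_P(1))\sqrt{2\log n}$.

Next let $S$ be a stopping time, and let $Z$ be a linear combination of component values chosen at time $S$. Put $v=\mathrm{Var}_SZ$, $D_r=E_rZ-E_SZ$ and $\Delta_r=v-\mathrm{Var}_rZ$ for $S\le r\le T$. Given $\mathcal F_{r-1}$, the increment $D_r-D_{r-1}$ is centered normal with the predictable variance $\Delta_r-\Delta_{r-1}$. Hence $\exp(\theta D_r-\theta^2\Delta_r/2)$ is a martingale. Its maximal inequality gives (G2).

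**(G2)** $P(\max_r|D_r|\ge u\mid\mathcal F_S)\le2e^{-u^2/(2v)}$.

**(G3)** If $v\le\tau_0^2$ and $\theta\ge0$ is $\mathcal F_S$-measurable, then
$$P\big(D_r\ge\theta\Delta_r-2\tau_0\text{ for all }r\mid\mathcal F_S\big)\ge\tfrac34e^{-\theta^2v/2-2\tau_0\theta}.$$

To prove (G3), change the conditional measure by the density $\exp(\theta D_T-\theta^2\Delta_T/2)$. Under the new measure, $D_r-\theta\Delta_r$ is a martingale with variance at most $v$. By Kolmogorov's inequality it stays in $[-2\tau_0,2\tau_0]$ with probability at least $3/4$. On that event the density is at most $e^{\theta^2v/2+2\tau_0\theta}$, which gives the claim.

**Proof of Lemma 1.** Let $W_j$ be the supremum of $|f_j(x)-f_j(x')|$ over the pairs in (b). Each pair lies in one of $T^{O(1)}$ cubes of side $2\rho\ell_j$, intersected with a region if $j=L$. On such a set the canonical metric is at most $\sqrt{2C}(|x-x'|/\ell_j)^{\alpha/2}$. Its diameter and its Dudley integral are therefore $O(\beta^{-2})$. By Borell–TIS,
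$$P(W_j>u)\le T^{O(1)}e^{-c\beta^4u^2}\quad\text{for }u\ge1/(2L).$$

Put $W=\sum_jW_j$ and $G=\sum_j\sup|f_j|$. Then $E(W-1/2)_+$ is negligible. A union bound over the $T^{O(1)}$ cell points shows that $E(G-\beta^2/2)_+$ is negligible, and that
$$EG^2=O(\beta^2).\tag{3}$$
Apply Markov's inequality to the two positive parts, and Doob's inequality to their conditional expectations. Outside an event of negligible probability, we obtain $W,E_tW\le1$ and $G,E_tG\le\beta^2$ for all $t$. Together with a normal tail bound for the noise, this gives (a) and (b).

For (c), recall the posterior formulas, which remain valid for adaptive designs:
$$E_tZ=k_Z^\top(K+\Sigma)^{-1}y,\qquad \mathrm{Cov}_t(Z,Z')=\mathrm{Cov}(Z,Z')-k_Z^\top(K+\Sigma)^{-1}k_{Z'}.\tag{4}$$
Here $K+\Sigma$ is the covariance matrix of the observations with the design held fixed, and $k_Z$ lists their covariances with $Z$. We have $\|(K+\Sigma)^{-1}\|\le T^C$. If $Z=f_i(x)$ and $x$ is $i$-fresh, the entries of $k_Z$ are at most $Ce^{-\beta^4}$ in absolute value. So $E_tZ$ is negligible when the observations obey (a). Also, the covariance of $Z$ with any component value changes negligibly, whatever the observations are. This proves (c).

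For (d), the points of $\mathbb X$ within $\rho\ell_j$ of $x$ have volume at least
$$(\rho\ell_j)^d>T(2R\ell_{j+1})^d.\tag{5}$$
So one of them, $x'$, is $(j+1)$-fresh. Conditioning reduces variances, and hence
$$\Big|\sqrt{v_t^j(x)}-\sqrt{v_t^j(x')}\Big|=O(\beta^{-2})\quad\text{whenever }|x-x'|\le\rho\ell_j,\ j<L.\tag{6}$$
Now apply (b) and (c) at $x'$. ∎

## Appendix B. Proofs of Lemma 2, Theorem 1 and Proposition 1

**Proof of Lemma 2.** Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the whole of $f_1,\dots,f_{j-1}$. For a level-$j$ cell $\xi$, let $S_\xi$ be the first $t$ with $|x_t-\xi|\le R\ell_j$. Define the $\mathcal G_{t-1}$-measurable sum
$$U_t=\sum_{\xi:\,S_\xi\le t}e^{\theta'F_{j-1}(\xi)}.$$
Each cell counted in $U_T$ is within $2R\ell_j\le\rho\ell_{j-1}$ of a cell in $V_j$. Each cell in $V_j$ has $\beta^{O(1)}$ such neighbors. Lemma 1(b) therefore gives $U_T\preceq B$.

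Fix $\varepsilon>0$. Let $I_{\xi,t}$ indicate that $S_\xi=t$, $U_t\le T^\varepsilon B$ and $E[f_j(\xi)\mid\mathcal G_{t-1}]\le1$. This indicator is $\mathcal G_{t-1}$-measurable. Given $\mathcal G_{t-1}$, the value $f_j(\xi)$ is normal with variance at most $\sigma_j^2$. Thus
$$E\sum_{\xi,t}I_{\xi,t}\,e^{\theta'F_{j-1}(\xi)+\theta f_j(\xi)}\le e^{\theta+\theta^2\sigma_j^2/2}\,T^\varepsilon B.$$

The point $\xi$ is $j$-fresh at time $S_\xi-1$. Formula (4), applied to the residuals $y_i-F_{j-1}(x_i)$, shows that the conditional mean of $f_j(\xi)$ at that time is negligible on $\mathcal E$. So with probability tending to one, every $\xi\in V_j$ is counted in the last sum. Markov's inequality finishes the proof. ∎

**Proof of Theorem 1.** (i) Apply Lemma 2 with $\theta'=0$, $B=T$ and $\theta=\beta/\sigma_j$. It gives $\exp(\theta\max_{V_j}f_j)\preceq e^{\beta^2}$. Take logarithms and use Lemma 1(b).

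(ii) Each choice in the algorithm must avoid at most $T$ points, so it is possible by (5). Condition on the data at the start of stage $j$. All points of that stage are then fixed. On $\mathcal E$, a candidate $c$ satisfies
$$\text{score}(c)=F_j(c)+e(c)+O(1),\qquad F_j(c)=F_{j-1}(c_{j-1})+f_j(c)+O(1).$$
Here $e(c)$ is the average of $f-F_j$ and the noise over the $b$ points of $c$.

By (4) and the spacing of the points, $e(c)$ is conditionally normal with negligible mean and variance $O(1/b)$. Hence $\max_c|e(c)|=o_P(\beta)$. By (4) and (G1), $\max_cf_j(c)=(\sigma_j+o_P(1))\beta$. Therefore
$$F_j(c_j)=F_{j-1}(c_{j-1})+(\sigma_j+o_P(1))\beta .$$
Sum over $j$.

(iii) Each $f(x_t)$ is $N(0,\tau_0^2)$, so a union bound gives the upper estimate. A new point fails to be 1-fresh with probability at most $T(2R\ell_1)^d\to0$. With probability tending to one, at least $T/2$ of the points are therefore more than $R\ell_1$ apart. Apply (G1) to them. ∎

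**Proof of Proposition 1.** Put $h=1+(L-1)a$, $\theta=\beta\sqrt h/\tau_0$ and $Z_j=\sum_{\xi\in V_j}e^{\theta F_j(\xi)}$. Lemma 2 gives $Z_1\preceq Te^{\theta^2\sigma_1^2/2}$.

For $j\ge2$, assign each cell of $V_j$ to the level-$(j-1)$ cell of one of its design points. No cell receives more than $T^a$ assignments. So on $\mathcal E$,
$$\sum_{\xi\in V_j}e^{\theta F_{j-1}(\xi)}\le T^ae^{2\theta}Z_{j-1}.$$
Induction with Lemma 2 gives $Z_L\preceq T^he^{\theta^2\tau_0^2/2}=e^{h\beta^2}$. Take logarithms, divide by $\theta$ and use Lemma 1(b). ∎

## Appendix C. Proofs of Lemmas 3–5

**Proof of Lemma 3.** If $x_t$ is not $j$-fresh at time $t-1$, define its *$j$-parent* as the earliest step $p$ with $|x_p-x_t|\le R\ell_j$. Then $p<t$, and $x_t$ is $j$-fresh at time $p-1$. We work on $\mathcal E$.

*Step 1: every step is near a $j$-cold step.* We show by downward induction on $j$ that, with probability tending to one, every step $t$ has a $j$-cold step $\pi_j(t)\le t$ within distance $\beta^{O(1)}\ell_j$. Start with $\pi_{L+1}(t)=t$. In the induction step we may assume that $\pi_{j+1}$ moves each point by at most $\ell_j$.

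Set $t_1=\pi_{j+1}(t)$. If $t_l$ is not $j$-hot, then it is $j$-cold and we stop. Otherwise, by Lemma 1(c), it has a $j$-parent $p_l$, and we set $t_{l+1}=\pi_{j+1}(p_l)$. Each round moves the point by at most $(R+1)\ell_j$. It therefore suffices to exclude $k=\lceil\beta^2\rceil$ successive hot steps.

Suppose that $t_1,\dots,t_k$ are all $j$-hot, and let $\xi_l$ be the level-$j$ cell of $x_{t_l}$. By Lemma 1(b) and (c), the martingale $E_rf_j(\xi_l)$ changes by at least $\beta^{1/4}/2$ between times $p_l-1$ and $t_l-1$. These intervals overlap at most in their endpoints, because $t_{l+1}\le p_l$.

Fix a deterministic sequence $\xi_1,\dots,\xi_k$. Starting at time zero, wait until the martingale of $\xi_k$ has moved by $\beta^{1/4}/4$. Then wait until that of $\xi_{k-1}$ has moved by the same amount from its current value, and continue in this way. On the event just described, each wait ends by the right endpoint of its interval. Indeed, by induction the wait starts no later than the left endpoint, and one of the two endpoint values differs from the starting value by at least $\beta^{1/4}/4$.

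By (G2), all $k$ waits end with probability at most
$$\Big(2e^{-\beta^{1/2}/(32\sigma_j^2)}\Big)^k\le e^{-c\beta^{5/2}}.$$
Consecutive cells are within $(R+3)\ell_j$ of each other. The number of possible sequences is thus at most $T^{O(1)}\beta^{O(k)}=e^{O(\beta^2\log\beta)}$. A union bound completes Step 1.

*Step 2: for $j<L$, a regular $j$-cold step $t$ is within $\rho\ell_j$ of a $j$-probe.* Such a step is $(L-1)$-cold, so $\lambda_t\ge\beta^{1/2}$. It also satisfies $\mu_{t-1}(x_t)\le m_{t-1}^{j-1}(x_t)+L\beta^{1/4}$. Comparing $x_t$ in (1) with the point supplied by Lemma 1(d) at level $j-1$ gives
$$s_{t-1}(x_t)\ge\tau_{j-1}-O(\beta^{-1/4}).$$
The posterior standard deviation of $f-F_j$ is at most $\tau_j$. By the triangle inequality,
$$\sqrt{v_{t-1}^j(x_t)}\ge\tau_{j-1}-\tau_j-o(1)\ge2\sqrt{v_*}-o(1).\tag{7}$$

Follow $(j+1)$-parents backward from $t$. Parents are earliest steps, so nonconsecutive points of this chain are more than $R\ell_{j+1}$ apart. Suppose that the chain had at least $2\lceil\beta\rceil$ links. Its first $2\lceil\beta\rceil$ links would then supply $\lceil\beta\rceil$ separated points, all evaluated before $t$ and all within $\rho\ell_j$ of $x_t$. With the design held fixed, the average of their observations would predict $F_j(x_t)$ with mean square error $O(1/\beta)$. The posterior variance is no larger than this error, which contradicts (7).

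The chain therefore ends, within $\rho\ell_j$ of $x_t$, at a step $p\le t$ whose point is $(j+1)$-fresh at time $p-1$. Posterior variances decrease in time, so (6) and (7) give $v_{p-1}^j(x_p)\ge v_*$. Thus $p$ is a $j$-probe. ∎

**Proof of Lemma 4.** There are no such steps when $j=0$. For $j\ge1$ we use the determinant identity familiar from Srinivas et al. (2010). Posterior variances depend only on the design, so regard the design as fixed.

Suppose that cell $\xi$ receives $n$ such steps, with noise variances $\nu_1,\dots,\nu_n$. Let $A$ be the prior covariance matrix of these $n$ observations. Omitting the other observations can only increase conditional variances, so
$$\det A\ge\prod_i\big((\tau_j+\delta)^2+\nu_i\big).$$

Write $A=B+aa^\top$, where $B$ is the conditional covariance given $F_j(\xi)$. Then $a^\top a\le n\tau_0^2$, $\|B^{-1}\|\le T^C$ and $B_{ii}\le\tau_j^2+\nu_i+O(\beta^{-4})$. The matrix determinant lemma and Hadamard's inequality give
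$$\det A\le(1+n\tau_0^2T^C)\prod_i\big(\tau_j^2+\nu_i+O(\beta^{-4})\big).$$
Since $\nu_i\le C$, we obtain $(1+c_\delta)^n\le1+\tau_0^2T^{C+1}$ for some $c_\delta>0$. ∎

**Proof of Lemma 5.** Call the steps in the statement *counted*. Whether step $t$ is counted is known at time $t-1$. For a counted step, abbreviate $m_{t-1}^j(x_t)$, $v_{t-1}^j(x_t)$ and $w_{t-1}^j(x_t)$ to $m$, $v$ and $w$. For $r\ge t$, let $m_r,v_r,w_r$ be the same quantities at the point $x_t$ at time $r$. Put $\Delta_r=v-v_r$, and define
$$\theta=\frac{\lambda}{w+\tau_j}+\delta\beta,\qquad \mathcal A_t=\{m_r\ge m+\theta\Delta_r-2\tau_0\text{ for all }t\le r\le T\}.$$

*The event $\mathcal A_t$ is not too rare.* We have $v=w^2-\tau_j^2$ and, by freshness, $w\le\tau_{j-1}+\delta+o(1)$. Hence
$$\theta\sqrt v\le\beta\Big(z\sqrt{\frac{w-\tau_j}{w+\tau_j}}+\delta\tau_0\Big)\le\beta\big(z\sqrt{\kappa_j}+O(\delta)+o(1)\big).$$
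Also $\theta=O(\beta)$. By (G3),
$$P(\mathcal A_t\mid\mathcal F_{t-1})\ge p_T:=T^{-z^2\kappa_j-C'\delta-o(1)}.\tag{8}$$

*The event $\mathcal A_t$ creates a permanent trap.* By freshness and (4), $\mathrm{Cov}_{t-1}(F_j(x_t),y_t)=v+o(1)$. The observation at step $t$ alone therefore ensures that
$$\Delta_r\ge\Delta_t\ge\frac{(v_*-o(1))^2}{\tau_0^2+C}\ge\Delta_*,$$
for a constant $\Delta_*>0$. Since $w_r\ge\tau_j$, we also have
$$w-w_r=\frac{\Delta_r}{w+w_r}\le\frac{\Delta_r}{w+\tau_j}.$$
On $\mathcal A_t$, it follows that for every $r\ge t$ and every $\lambda'\in[0,\lambda]$,
$$m_r+\lambda'w_r\ge m+\lambda'w+\delta\Delta_*\beta-2\tau_0.$$
On $\mathcal A_t\cap\mathcal E$, Lemma 1(d) then supplies, at every time $r\ge t$, a point whose index $\mu_r+\lambda's_r$ is at least $m+\lambda'w+\delta\Delta_*\beta-O(1)$.

Consider a later $j$-probe whose own pair $(m',w')$ satisfies $|m'-m|\le1$ and $|w'-w|\le1/\beta$. By Lemma 1(c), its index is at most $m+\lambda'w+O(1)$. It cannot satisfy (1) for any $\lambda'\in[0,\lambda]$, so it is not regular.

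*Counting.* On $\mathcal E$, the possible pairs $(m,w)$ are covered by $O(\beta^3)$ boxes of size $1\times1/\beta$. We have shown that each box contains at most one counted step for which $\mathcal A_t$ occurs. If $N$ is the number of counted steps, then (8) gives
$$p_T\,EN\le E\sum_t\mathbf 1\{t\text{ is counted}\}\mathbf 1_{\mathcal A_t}\le O(\beta^3)+T\,P(\mathcal E^c)=O(\beta^3).$$
This proves the lemma. No independence among the events $\mathcal A_t$ is needed. ∎

## Appendix D. Proof of Theorem 2

*Step 1: passing from one level to the next.* Fix $1\le j<L$. Let $h(x)=e^{\theta(F_{j-1}(x)-A)}$, where $A$ and $\theta$ are deterministic and $0\le\theta=O(\beta)$. Suppose that $\max_th(x_t)\preceq1$ and $\sum_{V_{j-1}}h\preceq B$ for a deterministic $B$. We claim that
$$\sum_{\xi\in V_j}h(\xi)\preceq B+T^{z^2\kappa_j}.\tag{9}$$

By Lemma 3, each cell in $V_j$ is within $\beta^{O(1)}\ell_j\le\rho\ell_{j-1}$ of a $j$-probe or an irregular step. Each such step accounts for $\beta^{O(1)}$ cells. By Lemma 1(b), $h$ changes by a factor of at most $e^\theta$ over that distance. It therefore suffices to sum $h(x_t)$ over these steps, which fall into three groups.

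- Irregular steps contribute $\preceq1$, by Assumption 2.
- Steps with $s_{t-1}(x_t)\ge\tau_{j-1}+\delta$ contribute at most $O(\log T)e^\theta\sum_{V_{j-1}}h\preceq B$, by Lemma 4.
- The remaining probes contribute $\preceq T^{z^2\kappa_j+C'\delta}$, by Lemma 5 and Markov's inequality.

Since $\delta$ is arbitrary, (9) follows. Taking $\theta=0$ and starting from $|V_0|\le\beta^{O(1)}$ proves the bound on $|V_j|$.

*Step 2: bounding the trends.* Put
$$A_j=\lambda(\tau_0-\tau_j),\qquad\theta_j=\frac{\lambda}{\tau_{j-1}+\tau_j}.$$
The $\theta_j$ increase with $j$. Because $\sigma_j^2=\tau_{j-1}^2-\tau_j^2$,
$$A_j-A_{j-1}=\theta_j\sigma_j^2,\qquad T^{z^2\kappa_j}=e^{\theta_j^2\sigma_j^2/2}.\tag{10}$$
We prove by induction that
$$Z_j:=\sum_{\xi\in V_j}e^{\theta_j(F_j(\xi)-A_j)}\preceq1,\qquad1\le j<L.\tag{11}$$

Take $h=e^{\theta_j(F_{j-1}-A_{j-1})}$. For $j=1$ we have $\sum_{V_0}h=|V_0|\preceq1$. For $j\ge2$, the ratio $\theta_j/\theta_{j-1}$ is a constant greater than one, so
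$$\sum_{V_{j-1}}h\le Z_{j-1}^{\theta_j/\theta_{j-1}}\preceq1.$$
In both cases Lemma 1(b) also gives $\max_th(x_t)\preceq1$. By (9) and (10), $\sum_{V_j}h\preceq e^{\theta_j^2\sigma_j^2/2}$. Lemma 2 with $\theta=\theta'=\theta_j$ now yields
$$\sum_{\xi\in V_j}e^{\theta_j(F_j(\xi)-A_{j-1})}\preceq e^{\theta_j^2\sigma_j^2}=e^{\theta_j(A_j-A_{j-1})},$$
which is (11).

Since $\theta_{L-1}$ is a positive constant times $\beta$, (11) and Lemma 1(b) imply
$$\max_tF_{L-1}(x_t)\le z\beta(\tau_0-\sigma_L)+o_P(\beta).$$
Adding the bound on $f_L$ from Theorem 1(i) gives (2). ∎

## Appendix E. Proofs of Theorem 3, Corollary 1 and Theorem 4

**Proof of Theorem 3.**

*Step 1: the weight used by EI.* Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail, and put $\psi(g)=\int_g^\infty\bar\Phi(u)\,du$. A point with posterior mean $\mu$ and standard deviation $s>0$ has EI equal to $s\psi(g)$, where $g=(y^*-\mu)/s$. This is a convex function of $(\mu,s)$, with gradient $(\bar\Phi(g),\phi(g))$.

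A convex function lies above its tangent plane. A maximizer $x_t$ of EI therefore also maximizes the tangent plane taken at $x_t$. That is, it satisfies (1) with
$$\lambda_t=\phi(g_t)/\bar\Phi(g_t),\qquad (g_t)_+\le\lambda_t\le(g_t)_++1.\tag{12}$$
Here $g_t$ is the value of $g$ at $x_t$, and the inequalities are the usual bounds on Mills' ratio.

On $\mathcal E$, Lemma 1(d) with $j=0$ supplies a point with mean at least $-2$ and standard deviation at least $\tau_0-1/\beta$. Let $g'$ be its value of $g$. Since $x_t$ maximizes EI and $s_{t-1}(x_t)\le\tau_0$, we have $\psi(g_t)\ge\psi(g')/2$.

For $u\ge0$, log-concavity gives $\bar\Phi(u+1)/\bar\Phi(u)\le\bar\Phi(1)/\bar\Phi(0)<1/2$. Hence $\psi(u+1)<\psi(u)/2$, and so $g_t\le g'_++1$. For any fixed $z'>0$, we conclude that on $\mathcal E$,
$$y_{t-1}^*\le z'\tau_0\beta\quad\Longrightarrow\quad\lambda_t\le z'\beta+O(1).\tag{13}$$

*Step 2: a stopped policy.* Fix $z>1$. Choose $z'<z$ such that
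$$z(\tau_0-\sigma_L)+\sigma_L<z'\tau_0.\tag{14}$$
This is possible because the left side equals $z\tau_0-(z-1)\sigma_L$.

Let $S$ be the first time $t\ge n_0$ with $y_t^*>z'\tau_0\beta$. Consider the policy that follows EI through step $S$ and then uses (1) with $\lambda_t=z\beta$. By (13), on $\mathcal E$ its only irregular steps are the initial design and the $(L-1)$-cold EI steps with $\lambda_t<\beta^{1/2}$. Call the latter steps *timid*. By (12), a timid step satisfies
$$y_{t-1}^*-\mu_{t-1}(x_t)\le\tau_0\beta^{1/2}.\tag{15}$$

*Step 3: there are few timid steps in case (i).* By Jensen's inequality over the noise, $E_{t-1}(y_t^*-y_{t-1}^*)\ge\mathrm{EI}_{t-1}(x_t)$. Summing and using (3), we find that any policy satisfies
$$E\sum_{t=n_0+1}^T\mathrm{EI}_{t-1}(x_t)\le2E\max_t|y_t|=O(\beta).\tag{16}$$

A timid step is not $L$-hot. On $\mathcal E$, (15) and Lemma 1(d) with $j=L-1$ therefore supply a point with mean at least $y_{t-1}^*-O(\beta^{1/2})$ and standard deviation at least $\sigma_L/2$. Since $\log\psi(g)\sim-g^2/2$ as $g\to\infty$, that point has EI at least $e^{-O(\beta)}$. So does the maximizer $x_t$. By (16) and Markov's inequality, the number of timid steps is $\preceq1$.

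*Step 4: there are no timid steps in case (ii).* The initial observations have negligible covariances. By (4), up to negligible terms,
$$\mu_{n_0}(x_i)=\frac{\tau_0^2\,y_i}{\tau_0^2+\sigma_\epsilon^2(x_i)}.$$
By (G1), with probability tending to one, one of these means is at least $c\sqrt{\log n_0}\ge c\beta^{3/4}$ for a constant $c>0$. By (G2), with probability tending to one it stays above $c\beta^{3/4}/2$ until time $T$. The incumbent then does too.

When $L=2$, a timid step is 1-cold, so $\mu_{t-1}(x_t)\le2\beta^{1/4}$. This contradicts (15).

*Step 5: the upper bound.* In both cases the stopped policy satisfies Assumption 2, and hence it obeys (2).

Suppose that $S\le T$. In case (i), some design point then has true value at least $z'\tau_0\beta-o_P(\beta)$, because the noise vanishes. In case (ii), some design point has posterior mean above $z'\tau_0\beta$ at time $S$. Chebyshev's inequality, conditional on $\mathcal F_S$, gives the same conclusion.

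By (2) and (14), it follows that $P(S\le T)\to0$. The stopped policy therefore coincides with EI with probability tending to one. Both conclusions of Theorem 2 thus hold for EI for every $z>1$. Letting $z\downarrow1$ gives $M_T\le(\tau_0+o_P(1))\beta$ and $|V_1|\preceq T^{\kappa_1}$.

*Step 6: the lower bound in case (i).* Fix $\varepsilon\in(0,1)$. Suppose that $\mathcal E$ holds and $y_T^*\le(1-\varepsilon)\tau_0\beta$. Comparison with the point used in Step 1 shows that every EI step has
$$\mathrm{EI}_{t-1}(x_t)\ge T^{-(1-\varepsilon)^2-o(1)}\ge T^{-1+\varepsilon}.$$
The sum in (16) is then at least $T^\varepsilon/2$. This has probability $O(\beta T^{-\varepsilon})$. Finally, $M_T\ge y_T^*-o_P(\beta)$ because the noise vanishes. ∎

**Proof of Corollary 1.** Assumption 1 for the budget $N$ implies it for the budget $T$, with a larger $C$. By (3), the limits in Theorems 1(ii) and 3(i) also hold in expectation. The ratio is therefore asymptotic to
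$$\frac{\sqrt L\,\sqrt{2q\log T}}{L\sqrt{2\log T}}=\sqrt{q/L}.\qquad∎$$

**Proof of Theorem 4.** All steps are regular, so Theorem 2 gives the upper bound. It also gives $|V_{L-1}|\preceq T^{1-c}$ for some $c>0$.

Fix $\delta\in(0,1)$. By Lemma 4, with probability tending to one, at least $T/2$ steps have $s_{t-1}(x_t)<\sigma_L+\delta$. Whether a step has this property is known before it is evaluated. Given the past, the innovation
$$e_t=\frac{y_t-\mu_{t-1}(x_t)}{\sqrt{s_{t-1}^2(x_t)+\sigma_\epsilon^2(x_t)}}$$
is standard normal. So the probability that at least $T/2$ such steps occur and none has $e_t\ge(1-\delta)\beta$ is at most $\big(1-\bar\Phi((1-\delta)\beta)\big)^{T/2}$, which tends to zero.

On $\mathcal E$, (1) and Lemma 1(d) give $\mu_{t-1}(x_t)+\lambda s_{t-1}(x_t)\ge\lambda\tau_0-O(1)$. At a step with $s_{t-1}(x_t)<\sigma_L+\delta$ and $e_t\ge(1-\delta)\beta$, we therefore have
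$$y_t\ge\lambda\tau_0-\big(\lambda-(1-\delta)\beta\big)(\sigma_L+\delta)-O(1).$$
The noise is uniformly $o_P(\beta)$. Letting $\delta\downarrow0$ gives the matching lower bound. ∎

## References

Addario-Berry L, Maillard P (2018) The algorithmic hardness threshold for continuous random energy models. arXiv:1810.05129.

Adler RJ, Taylor JE (2007) *Random Fields and Geometry* (Springer).

Astudillo R, Jiang DR, Balandat M, Bakshy E, Frazier PI (2021) Multi-step budgeted Bayesian optimization with unknown evaluation costs. *NeurIPS*. arXiv:2111.06537.

Ba S, Joseph VR (2012) Composite Gaussian process models for emulating expensive functions. *Ann. Appl. Statist.* 6(4).

Bull AD (2011) Convergence rates of efficient global optimization algorithms. *J. Machine Learn. Res.* 12.

Derrida B (1985) A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* 46.

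Diouane Y, Picheny V, Le Riche R, Scotto Di Perrotolo A (2021) TREGO: a trust-region framework for efficient global optimization. arXiv:2101.06808.

Doumont C, Moss H, Hennig P (2026) Fast Bayesian optimization through linear models. arXiv:2610.29580.

Eriksson D, Pearce M, Gardner JR, Turner R, Poloczek M (2019) Scalable global optimization via local Bayesian optimization. *NeurIPS*. arXiv:1910.01739.

Jones DR, Schonlau M, Welch WJ (1998) Efficient global optimization of expensive black-box functions. *J. Global Optim.* 13(4).

Meng Q, Ng SH (2015) An additive global and local Gaussian process model for large data sets. *Proc. Winter Simulation Conf.*

Meng Q, Wang S, Ng SH (2021) Combined global and local search for optimization with Gaussian process models. arXiv:2107.03217.

Qin C, Klabjan D, Russo D (2017) Improving the expected improvement algorithm. *NeurIPS*.

Srinivas N, Krause A, Kakade S, Seeger M (2010) Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.

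Wang J, Wang H, Ng SH, Petra CG (2025) Bayesian optimization with expected improvement: No regret and the choice of incumbent. arXiv:2508.15674.

Wang Z, Zhou B, Jegelka S (2016) Optimization as estimation with Gaussian processes in bandit settings. *AISTATS*. arXiv:1510.06423.

Wüthrich M, Schölkopf B, Krause A (2021) Regret bounds for Gaussian-process optimization in large domains. *NeurIPS*. arXiv:2104.14113.

Yarotsky D (2013) Examples of inconsistency in optimization by expected improvement. *J. Global Optim.* 56(4). arXiv:1109.1320.
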